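# On the Sharp Threshold for Strong Duality in Distributed Exact Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $N$ agents can solve an $L_0$-constrained ridge regression problem exactly by dualizing the consensus constraints. For Gaussian data and a sparse regressor with equal magnitudes, we prove a sharp phase transition. With the best ridge parameter, the critical sample size is a weighted harmonic mean of two classical thresholds: that of centralized best subset selection, with weight $1/N$, and that of marginal correlation screening, with weight $1-1/N$. Above it, the duality gap is exactly zero and the true support is optimal. Below it, no ridge parameter has both properties. For a fixed ridge parameter, we compute the limit of the normalized gap at every sample size of order $k\log(p/k)$, and find a second, larger threshold. Above the respective thresholds, dual ascent converges on every connected graph with communication sublinear in the dimension.

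## I. Introduction

Best subset selection can identify a sparse regressor from fewer samples than the Lasso, and integer programming has made it practical for large instances [2]. It is natural to ask how much of this advantage remains when the samples are divided among agents who cannot pool them.

Suppose that agent $i\in[N]$ holds $X^i\in\mathbb R^{m\times p}$ and $Y^i\in\mathbb R^m$, and let $n=Nm$. The agents want to solve

$$z_P=\min_{\|w\|_0\le k}\ \frac12\sum_{i=1}^N\|Y^i-X^iw\|^2+\frac1\gamma\|w\|^2. \tag{1}$$

Anh-Nguyen and Uribe [1] proposed to give each agent a copy of $w$, dualize the constraint that the copies agree, and run dual ascent. Each agent then solves only a local sparse regression problem. They were motivated by the early phase transition of exact sparse regression, and they left the convergence rate open.

Their analysis rests on the assertion that the duality gap is always zero [1, Lemma 1]. Its proof freezes the supports that are optimal at a dual maximizer and treats that point as a maximizer of the frozen dual function. This step can fail when supports tie. We show that the conclusion also fails, even for Gaussian data, and we locate the transition at which it becomes true.

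Let $s$ be the signal-to-noise ratio, and set

$$n_0=\frac{2k\log p}{\log(1+s)},\qquad n_1=2k\Big(1+\frac1s\Big)\log p .$$

The first quantity is the threshold of centralized best subset selection, which is the information-theoretic limit for large $s$ [3], [4]. At the second, the marginal correlations of the true features overtake the largest spurious ones. For comparison, the Lasso needs about $2k\log p$ samples even without noise [5]. For $\log^2p\ll k=p^{o(1)}$, our results are as follows.

1. With the best $\gamma$, the dual approach is exact above, and only above, the sample size $n^*$ given by
$$\frac1{n^*}=\frac1N\cdot\frac1{n_0}+\Big(1-\frac1N\Big)\frac1{n_1}.$$
2. With $\gamma$ fixed, as in [1], the normalized gap has an explicit limit. For two agents, or for large $s$, the threshold is $2k\log p/\log(1+Ns)$ samples *per agent*.
3. Above these thresholds, the algorithm of [1] reaches accuracy $\epsilon$ within $p^{1-c}\log(1/\epsilon)$ iterations. Below the second threshold, with $\gamma$ fixed, no step sizes lead to consensus.

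Dual decomposition of integer programs is known to convexify each block separately [7]. Shapley–Folkman estimates [8], [9] bound duality gaps when there are few coupling constraints, whereas here there are $(N-1)p$ constraints and only $N$ blocks. Dey, Molinaro and Xu [10] give a probabilistic analysis of dual decomposition for random packing programs. Strong duality can also be restored by changing the dual, with redundant constraints [11] or nonlinear multipliers [12]. For centralized sparse regression, Pilanci, Wainwright and El Ghaoui [6] study when a convex relaxation is exact. Statistical guarantees for other distributed methods appear in [13], [14] and, with sublinear communication, in [15]. We know of no earlier sharp threshold or gap formula for the consensus dual of (1).

The main difficulty is to rule out *all* multipliers, including those that depend on the whole data set. We do so by giving each agent a random sparse vector that fits its own data well, such that all $N$ vectors have nearly the same mean. The construction uses the architecture of sparse regression codes [16] and the soft covering method of Wyner [17], in the Rényi form used by Hayashi [18].

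Section II derives the results from two propositions about the local problems. These are proved in Sections III and IV. Section V lists open questions.

**Notation:** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for Euclidean and Frobenius norms. The Euclidean norm of the $k$ largest entries of $u$ in magnitude is $\|u\|_{(k)}$. With $\|h\|_*=\|h\|+\|h\|_1/\sqrt k$, we have $|\langle u,h\rangle|\le\|u\|_{(k)}\|h\|_*$. Positive constants $c,C$ do not depend on $p$ and may change between lines. "W.h.p." means with probability tending to one, and limits of random variables are in probability.

## II. Algorithm and Results

Let $Y^i=X^iw^*+\sigma W^i$, where all entries of the $X^i$ and $W^i$ are independent standard Gaussians. The vector $w^*$ has support $S$ of size $k$ and nonzero entries $\pm1/\sqrt k$, so $s=\sigma^{-2}$. By symmetry we take all signs positive. We fix $N$ and $\sigma>0$, put $\Lambda=\log(p/k)$, and let $p\to\infty$ with

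$$k/p\to0,\qquad k/\log^2p\to\infty,\qquad 2k\Lambda/m\to\delta\in(0,\infty).$$

A smaller $\delta$ thus means more data. Define

$$\lambda=\frac2{\gamma n},\qquad F_i(w)=\frac12\|Y^i-X^iw\|^2+\frac{\lambda m}2\|w\|^2,\qquad F=\sum_iF_i .$$

Except in Theorem 4(b), $\lambda$ has a finite limit, which is also written $\lambda$ in limiting formulas. We put $\theta=\lambda/(1+\lambda)$.

A *multiplier* is a matrix $D\in\mathbb R^{N\times p}$ whose rows $D^i$ sum to zero. If $L$ is the Laplacian of a connected graph on the agents, the multipliers are exactly the matrices $L\psi$. The dual problem is

$$z_D=\sup_D\phi(D),\qquad \phi(D)=\sum_i\min_{\|w\|_0\le k}\{F_i(w)+\langle D^i,w\rangle\}.$$

Let $\hat w$ minimize $F$ among vectors that vanish outside $S$. Then $z_D\le z_P\le F(\hat w)$. We call the dual approach **exact** if $z_D=F(\hat w)$, that is, if the gap is zero and the true support is optimal.

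> **Algorithm 1** (dual ascent [1]). For $t=1,2,\dots$:
> 1. Set $D_t=L\psi_t$.
> 2. Each agent $i$ finds a $k$-sparse minimizer $w_t^i$ of $F_i(w)+\langle D_t^i,w\rangle$.
> 3. Set $\psi_{t+1}=\psi_t+\alpha_tLw_t$, where $w_t$ has rows $w_t^i$.

We use three standard facts, each valid w.h.p.

- **(F1)** The singular values of $M^i=[X^i_S,W^i]$ are $\sqrt m+O(\sqrt k)$.
- **(F2)** $cm\|h\|^2\le\|X^ih\|^2\le Cm\|h\|^2$ for all $2k$-sparse $h$.
- **(F3)** $\|\hat w-w^*/(1+\lambda)\|=o(1)$ and $2F(\hat w)/n=\sigma^2+\theta+o(1)$. If $k=p^{o(1)}$, then also $\|\hat w-w^*/(1+\lambda)\|_\infty=o(k^{-1/2})$.

Fact (F2) follows from a union bound over $e^{O(m)}$ supports. Its lower half uses the bound $\mathbb P(\|X^ih\|^2\le cm)\le(ec)^{m/2}$ for unit $h$, and a net of size $e^{O(k)}$ on each support. The first part of (F3) follows from (F1). For the second, the component of $\hat w$ orthogonal to $w^*$ has norm $O(\sqrt{k/m})$ and is uniformly oriented, so its entries are $O(\sqrt{(\log k)/m})$.

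We first relate consensus to the duality gap.

**Lemma 1.** *Suppose that $\|Y^i\|^2\le C_0m$ and $\|X^ih\|^2+\lambda m\|h\|^2\le C_0m\|h\|^2$ for all $i$ and all $2k$-sparse $h$. There is $C=C(C_0,N)$ such that, for every multiplier $D$:*

*(a) $\phi(D)\le Cm-\max_i\|D^i\|_{(k)}$.*

*(b) If the local solutions $w^i$ at $D$ are within $\epsilon\le1/(4N)$ of a $k$-sparse vector $w$, then $F(w)-\phi(D)\le Cm\epsilon$.*

*Proof.* Let $U=\max_i\|D^i\|_{(k)}$. For (a), test an agent attaining $U$ with a $k$-sparse unit vector on which $\langle D^i,\cdot\rangle=-U$, and test the others with $0$. For (b), write

$$\phi(D)=\sum_iF_i(w^i)+\sum_i\langle D^i,w^i-w\rangle .$$

The last sum has absolute value at most $2NU\epsilon\le U/2$. By (a), both $U$ and $\sum_iF_i(w^i)$ are $O(m)$. The claim follows because $\sqrt{2F_i}$ is $\sqrt{C_0m}$-Lipschitz on $k$-sparse vectors. ∎

Every instance admits some $C_0$, so Algorithm 1 can converge to $\hat w$ only if the dual approach is exact. For bounded $\lambda$, a constant $C_0$ works w.h.p.

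We next bound $z_D$ from both sides. The variable $f\in[0,1]$ will be the fraction of true features that a local solution replaces. Define $E=E(f)\ge0$ and $q=q(f)$ by

$$\log(1+E)+\lambda E=f\delta,\qquad q=\frac1{1+E}. \tag{2}$$

For fixed $x,y\in\mathbb R$, let $\zeta^i=xX^iw^*+y\sigma W^i$ and consider the multiplier

$$D^i_S=-\nabla_SF_i(\hat w),\qquad D^i_{S^c}=(X^i_{S^c})^T\zeta^i-\frac1{N-1}\sum_{l\ne i}(X^l_{S^c})^T\zeta^l. \tag{3}$$

Write $\Delta_i(w)=F_i(w)-F_i(\hat w)+\langle D^i,w-\hat w\rangle$ and

$$G(f)=\frac f{1+\lambda}-(1-q)\big[(1-x)^2f+(1-y)^2\sigma^2\big]-E\Big[(\theta-x)^2(1-f)+\frac{x^2+y^2\sigma^2}{N-1}\Big].$$

When $N=1$, we take $x=y=0$ and omit the terms divided by $N-1$.

**Proposition 2.** *The multiplier (3) satisfies*
$$2\phi(D)/n\ge\sigma^2+\theta+\min_{0\le f\le1}G(f)-o(1).$$
*If $k=p^{o(1)}$ and $\inf_{0<f\le1}G(f)/f>0$, then w.h.p.*

$$\Delta_i(w)\ge cm\|w-\hat w\|^2\quad\text{for all $i$ and all $k$-sparse $w$}. \tag{4}$$

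Note that (4) implies exactness, with $\hat w$ the unique solution of (1).

**Proposition 3.** *Fix $f\in(0,1]$ and $\epsilon>0$, and let*

$$V(f)=\frac{\sigma^2}{1+E/N}+\Big(1+\frac EN+\frac{1-f}{\lambda+qf}\Big)^{-1}.$$

*W.h.p. there are a vector $\bar w$ and probability distributions $\mu_1,\dots,\mu_N$ on $k$-sparse vectors such that*

$$\mathbb E_{\mu_i}F_i\le\tfrac m2(V(f)+\epsilon),\qquad\|\mathbb E_{\mu_i}w-\bar w\|_*\le\epsilon .$$

*For $f=1$, these vectors vanish on $S$. Moreover, $2z_D/n\le V(f)+o(1)$.*

The two bounds meet at the best ridge parameter.

**Theorem 4 (optimal ridge).** *Let $N\ge2$ and $k=p^{o(1)}$, and put*

$$\delta^*=\log(1+s)+(N-1)\frac s{1+s},\qquad\lambda^*=\frac{N-1}{1+s}.$$

*(a) If $\delta<\delta^*$ and $\lambda\to\lambda^*$, then w.h.p. (4) holds and the dual approach is exact.*

*(b) If $\delta>\delta^*$, then w.h.p. there is no $\lambda\ge0$ for which it is exact.*

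*Proof.* (a) Take $x=y=\theta$. Using $\lambda^*(1+\sigma^2)=(N-1)\sigma^2$ and $1-q=qE$, we obtain

$$(1+\lambda)^2G(f)=(1+\lambda)f-(1-q)(f+\sigma^2)-\lambda\sigma^2E=(\lambda+q)(f-\sigma^2E).$$

Since $\delta<\delta^*=\log(1+s)+\lambda^*s$, equation (2) gives $E(1)<s$. The function $E$ is convex and vanishes at $0$, so $E(f)\le fE(1)$. Hence $G(f)\ge cf$, and Proposition 2 applies.

(b) Fix $\lambda$ and let $E=E(1)$. We have $V(1)=(1+\sigma^2)/(1+E/N)$. The inequality $V(1)\ge\sigma^2+\theta$ is equivalent to $\lambda E\le(N-\sigma^2E)/(1+\sigma^2)$. By (2), it would imply

$$\delta\le\log(1+E)+\frac{N-\sigma^2E}{1+\sigma^2}\le\delta^*,$$

because the middle expression is largest at $E=s$. Thus $V(1)<\sigma^2+\theta$ for every $\lambda$, with a uniform margin on any interval $[0,\lambda_0]$. Both $z_D$ and $F(\hat w)$ are nondecreasing in $\lambda$. Applying Proposition 3 and (F3) on a fine finite grid therefore gives $z_D<F(\hat w)$ on all of $[0,\lambda_0]$, w.h.p.

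For large $\lambda$, let $(X,Y)$ be the pooled data, and let $T$ consist of the $k$ indices outside $S$ with the largest $|X_j^TY|$. Given $Y$, the correlations outside $S$ are independent $\mathcal N(0,\|Y\|^2)$ variables. Hence

$$\|X_T^TY\|^2\ge\big(\delta(1+\sigma^2)/N-o(1)\big)n^2,\qquad\|X_S^TY\|^2=(1+o(1))n^2 .$$

Here $\delta(1+\sigma^2)/N>1$, since $\log(1+s)>s/(1+s)$. Optimizing on $T$ lowers $F(0)$ by at least $\|X_T^TY\|^2/(2n(\lambda+C))$, by (F2). Optimizing on $S$ lowers it by at most $\|X_S^TY\|^2/(2n\lambda)$. So $z_P<F(\hat w)$ for all $\lambda\ge\lambda_0$, if $\lambda_0$ is a large constant. ∎

**Remark 1.** The condition $\delta<\delta^*$ says that $\lim n/n^*>1$. The multiplier in (a) has $\zeta^i=\theta Y^i$. Outside $S$, each agent thus replaces a fraction $\theta$ of its own marginal correlations by the average of the others'. This suggests a reading of $\delta^*$: an agent's own samples are worth $\log(1+s)$, and those of each other agent are worth $s/(1+s)$.

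We now turn to $\lambda\to0$, which includes every fixed $\gamma$. Here $E=e^{f\delta}-1$ and

$$V(f)=\frac{\sigma^2}{1+E/N}+\frac f{1+(1-f)E+fE/N},\qquad V(0)=\sigma^2 .$$

Let $\delta_N$ be the solution $\delta$ of

$$\sup_{0<f\le1}\Big\{\frac EN+\frac{1-f}f\cdot\frac{E(1+E)}{N+E}\Big\}=s. \tag{5}$$

The expression in braces extends continuously to $f=0$, with value $\delta/N$. The left side is therefore continuous and strictly increasing in $\delta$, from $0$ to $\infty$, and $\delta_N$ is well defined.

**Theorem 5 (fixed ridge).** *If $\lambda\to0$, then*

$$\frac{2z_D}n\to\min_{0\le f\le1}V(f),\qquad\frac{2z_P}n\to\min\{\sigma^2,(1+\sigma^2)e^{-\delta/N}\}.$$

*For $N\ge2$, the limit of $(z_P-z_D)/n$ is positive if $\delta>\delta_N$ and zero if $\delta<\delta_N$. If $\delta<\delta_N$ and $k=p^{o(1)}$, then w.h.p. (4) holds and the dual approach is exact.*

*Proof.* Proposition 3 gives the upper bound on $z_D$. For $N=1$ we have $V(f)=(\sigma^2+f)e^{-f\delta}=\sigma^2+G(f)$, so Proposition 2 gives the matching lower bound. This $V$ is log-concave, so its minimum is at an endpoint. Applying the case $N=1$ to the pooled data gives the limit of $z_P$.

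Let $N\ge2$. We need a single pair $(x,y)$ that works for all $f$. For $a\ge0$, regard $\Phi=(G+a)/E$ as a function of $q=e^{-f\delta}$, $x$ and $y$. Expanding gives

$$\Phi=\frac{(q+x(1-q))^2}{\delta\,\mathcal L(q)}+\frac{aq}{1-q}-q(1-y)^2\sigma^2-\frac{Nx^2+y^2\sigma^2}{N-1},$$

where $\mathcal L(q)=(1-q)/\log(1/q)=\int_0^1q^u\,du$. The square of an affine function divided by a positive concave function is convex. Hence $\Phi$ is convex in $q$.

From the definition of $G$, the function $\Phi$ is a strictly concave quadratic in $(x,y)$. Applying the identity $\min_x\{b(1-x)^2+b'x^2\}=bb'/(b+b')$ in each variable gives

$$\bar\Phi(q):=\max_{x,y}\Phi=\frac{V(f)-\sigma^2+a}E .$$

Take $a>\sigma^2-\min V$. Then $\bar\Phi$ is positive on $[e^{-\delta},1)$ and diverges at $1$. Let $q_0$ minimize it, and let $(x_0,y_0)$ be the maximizer at $q_0$. By the envelope theorem, $\partial_q\Phi(q_0,x_0,y_0)=\bar\Phi'(q_0)$. So $q_0$ also minimizes the convex function $\Phi(\cdot,x_0,y_0)$ on this interval. It follows that $G\ge-a$ for this pair, and Proposition 2 gives the limit of $z_D$.

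For $f>0$, rearranging shows that $V(f)-\sigma^2$ has the sign of $s$ minus the expression in braces in (5). If $\delta>\delta_N$, then $\min V<\sigma^2$. Also

$$V(1)=\frac{1+\sigma^2}{1+(e^\delta-1)/N}<(1+\sigma^2)e^{-\delta/N},$$

so the limiting gap is positive.

If $\delta<\delta_N$, then $V(f)>\sigma^2$ for all $f>0$, and the limiting gap is zero. In this case take $a=0$. Now $\Phi$ extends smoothly to $q=1$, and $\bar\Phi(1)=1/\delta-\sigma^2/N>0$. The same argument on $[e^{-\delta},1]$ gives a pair with $G(f)\ge cE\ge c\delta f$. Proposition 2 yields (4). ∎

**Remark 2.** Taking $f=1$ in (5), and using monotonicity in $N$, gives

$$\log(1+s)=\delta_1<\delta_N\le\log(1+Ns)<\delta^*\qquad(N\ge2).$$

Moreover, $\delta_N=\log(1+Ns)$ if $N=2$ or $\log(1+Ns)\ge2(N-1)$. To see this, set $\delta=\log(1+Ns)$ and write the expression in (5) as

$$\frac E{Nf}\Big(1+(1-f)\frac{(N-1)E}{N+E}\Big).$$

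In both cases $(N-1)E/(N+E)\le\delta/2$. Since $E/f\le(e^\delta-1)e^{-(1-f)\delta/2}$, the supremum is attained at $f=1$.

For example, take $N=10$ and $s=100$, and measure total sample sizes in units of $k\log p$. Then $n_0\approx0.43$, $n^*\approx1.48$ and $n_1=2.02$, while a fixed $\gamma$ requires at least $2.89$. Here the dual approach beats the Lasso when the ridge is tuned and falls behind marginal screening when it is fixed.

Finally, we describe the behavior of the algorithm.

**Theorem 6.** *Consider Algorithm 1 on any connected graph with $N\ge2$ vertices. The following hold w.h.p.*

*(a) Let $k=p^{o(1)}$. Suppose that $\lambda\to\lambda^*$ and $\delta<\delta^*$, or that $\lambda\to0$ and $\delta<\delta_N$. Take $\psi_1=0$ and $\alpha_t=\alpha=c_0m$, where $c_0>0$ is a small constant. For every $\epsilon\in(0,1/2)$, at all but $p^{1-c}\log(1/\epsilon)$ iterations, every $w^i_t$ has support $S$ and lies within $\epsilon$ of the solution $\hat w$ of (1).*

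*(b) If $\lambda\to0$ and $\delta>\delta_N$, then $\max_{i,j}\|w^i_t-w^j_t\|\ge c$ for all $t$, whatever the initialization and step sizes.*

*(c) If $k=p^{o(1)}$, $\lambda\to0$, $\delta_1<\delta<\delta_N$ and $\psi_1=0$, then the bound in (b) holds for all $t\le p^c$, whatever the step sizes.*

*Proof.* (a) We first sparsify the multiplier $D$ that satisfies (4). Obtain $D^*$ by setting to zero every column $j\notin S$ with $\max_i|D^i_j|\le\eta\sqrt{m\log p}$. A $k$-sparse $w$ with $\ell$ nonzero entries outside $S$ has $\|w-\hat w\|^2\ge c\ell/k$, by (F3). So $\Delta_i(w)$ changes by at most

$$\eta\sqrt{m\ell\log p}\,\|w-\hat w\|\le C\eta m\|w-\hat w\|^2 .$$

For a small constant $\eta$, the multiplier $D^*$ therefore still satisfies (4).

Given $M^1,\dots,M^N$, the entries of $D$ outside $S$ are centered Gaussians of variance $O(m)$. Also $\|D_S\|=O(m)$ and $m=p^{o(1)}$. Gaussian tails and Markov's inequality show that $\psi^*=L^\dagger D^*$ satisfies $\|\psi^*\|^2\le p^{1-c}$ w.h.p.

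Let $e_t$ have rows $w^i_t-\hat w$, so that $Le_t=Lw_t$. Optimality of $w^i_t$ and (4) give $\langle D_t-D^*,e_t\rangle\le-cm\|e_t\|^2$. For small $c_0$,

$$\|\psi_{t+1}-\psi^*\|^2-\|\psi_t-\psi^*\|^2=2\alpha\langle D_t-D^*,e_t\rangle+\alpha^2\|Le_t\|^2\le-c\alpha m\|e_t\|^2 .$$

Thus $\|\psi_t-\psi^*\|\le\sqrt p$ and $\sum_t\|e_t\|^2\le p^{1-c}$. An iteration at which some support differs from $S$ has $\|e_t\|^2\ge c/k$. There are therefore at most $Ckp^{1-c}$ such iterations.

At every other iteration, $H_i(e^i_t)_S=-(D^i_t-D^{*i})_S$, where $H_i=(X^i_S)^TX^i_S+\lambda mI$. Hence $(\psi_t-\psi^*)_S$ is multiplied by

$$I-\alpha(L\otimes I)\operatorname{diag}(H_i^{-1})(L\otimes I).$$

By (F1), this matrix contracts the range of $L\otimes I$, which contains $(\psi_t-\psi^*)_S$, by a factor $1-c$. Each run of consecutive iterations with correct supports thus contains at most $C\log(p/\epsilon)$ with $\|e_t\|>\epsilon$. Multiplying by the number of runs and decreasing $c$ proves (a).

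(b) Apply Lemma 1(b) with $w=w_t^1$, and use Theorem 5.

(c) Choose $\omega>0$ with $(1-\omega)\delta>\log(1+s)$, and split $S^c$ into $\lfloor p^\omega\rfloor$ nearly equal blocks. Apply Proposition 3 with $N=f=1$ to one agent and to the columns in $S$ and one block. W.h.p. the block supports a $k$-sparse vector with

$$2F_i/m\le(1+\sigma^2)e^{-(1-\omega)\delta}+o(1)\le\sigma^2-c .$$

By Markov's inequality, w.h.p. at least half of the blocks have this property for all agents. The matrix $D_t$ has at most $Nkt$ nonzero columns, so for $t\le p^{\omega/2}$ it vanishes on such a block. Then $2\phi(D_t)/n\le\sigma^2-c$, whereas $2z_P/n\to\sigma^2$. Lemma 1(b) completes the proof. ∎

Agents only need to send their regressors and the increments of their rows of $\psi$, which have $O(k)$ nonzero entries. So in case (a), any fixed accuracy is reached after exchanging fewer numbers than one dense vector contains.

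## III. Multipliers for the Local Problems

In this section we prove Proposition 2. We first treat a single support.

**Lemma 7.** *Let $\Gamma\in\mathbb R^{(m-k+\ell)\times\ell}$ and $g\in\mathbb R^\ell$ have independent standard Gaussian entries, with $\ell\ge1$. Fix a vector $b$ and numbers $\nu,\lambda\ge0$, $E>0$, $\eta\in(0,1)$. The inequality*

$$\min_v\{\|b-\Gamma v\|^2+\lambda m\|v\|^2-2\nu\langle g,v\rangle\}\ge\frac{\|b\|^2}{1+E}-E\nu^2$$

*fails with probability at most $C_\eta^\ell\exp\{-(1-\eta)\frac{m-k}2(\log(1+E)+\lambda E)\}$.*

*Proof.* Rotate $b$ onto the first axis. Let $g'$ be the first row of $\Gamma$, let $\Gamma_0$ consist of the other rows, and put $\Sigma=\Gamma_0^T\Gamma_0+\lambda mI$. Suppose that the $2\times2$ matrix $R=[g',g]^T\Sigma^{-1}[g',g]$ satisfies $R\preceq EI$. With $a_1=\langle g',v\rangle$ and $a_2=\langle g,v\rangle$, we then have $v^T\Sigma v\ge(a_1^2+a_2^2)/E$. The objective is at least

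$$(\|b\|-a_1)^2+\frac{a_1^2+a_2^2}E-2\nu a_2\ge\frac{\|b\|^2}{1+E}-E\nu^2 .$$

It remains to bound $R$. For a unit vector $u\in\mathbb R^2$, rotation invariance shows that $u^TRu$ has the law of $\chi^2_\ell\,(\Sigma^{-1})_{11}$, with independent factors. Moreover,

$$1/(\Sigma^{-1})_{11}=\min_{v_1=1}v^T\Sigma v\ge\chi^2_{m-k}+\lambda m,$$

where $\chi^2_{m-k}$ is the squared distance from the first column of $\Gamma_0$ to the span of the others. For $E'>0$ and $\eta'\in(0,1)$, the Chernoff bound with parameter $(1-\eta')/2$ gives

$$\mathbb P(u^TRu>E')\le(\eta')^{-\ell/2}\big(1+(1-\eta')E'\big)^{-(m-k)/2}e^{-(1-\eta')E'\lambda m/2}.$$

Choose $\eta'$ with $(1-\eta')^2=1-\eta$, and apply this bound with $E'=(1-\eta')E$ on a sufficiently fine finite net of the circle. The result follows from $1+(1-\eta)E\ge(1+E)^{1-\eta}$. ∎

*Proof of Proposition 2.* Condition on $M^1,\dots,M^N$ satisfying (F1) and (F3), and fix $i$. Put $\pi=Y^i-X^i\hat w-\zeta^i$. Expanding $F_i$ around $\hat w$ gives

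$$2\Delta_i(w)=\|X^i(w-\hat w)\|^2+\lambda m\|w-\hat w\|^2-2\langle h,w_{S^c}\rangle, \tag{6}$$

where $h=(X^i_{S^c})^T\pi+\frac1{N-1}\sum_{l\ne i}(X^l_{S^c})^T\zeta^l$.

Let $w$ be $k$-sparse. Put $T=\operatorname{supp}(w)\setminus S$, $\ell=|T|$, $f=\ell/k$ and $v=w_T$. If $\ell=0$, then $\Delta_i(w)\ge0$. Otherwise, $w$ vanishes on some $A\subset S$ of size $\ell$. Let $P$ project onto the orthogonal complement of the columns of $X^i_{S\setminus A}$, a space of dimension $m-k+\ell$. Set

$$\Gamma=PX^i_T,\qquad b_0=PX^i_A\hat w_A,\qquad b=b_0+P\pi=P(Y^i-\zeta^i).$$

For fixed $(A,T)$ we have $h_T=\Gamma^TP\pi+\nu g$, where $g$ is standard Gaussian and independent of $\Gamma$, and

$$\nu^2=\|(I-P)\pi\|^2+\frac1{(N-1)^2}\sum_{l\ne i}\|\zeta^l\|^2 .$$

Projecting the first term of (6) by $P$ and completing the square gives

$$2\Delta_i(w)\ge\lambda m\|\hat w_A\|^2+\|b_0\|^2-\|b\|^2+\big\{\|b-\Gamma v\|^2+\lambda m\|v\|^2-2\nu\langle g,v\rangle\big\}.$$

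On the event of Lemma 7, therefore,

$$2\Delta_i(w)\ge\lambda m\|\hat w_A\|^2+\|b_0\|^2-\frac E{1+E}\|b\|^2-E\nu^2. \tag{7}$$

By (F1) and (F3), uniformly in $A$,

$$\begin{aligned}
\|b_0\|^2/m&=(1+o(1))\|\hat w_A\|^2,\\
\|b\|^2/m&=(1-x)^2f+(1-y)^2\sigma^2+o(1),\\
\nu^2/m&=(\theta-x)^2(1-f)+\frac{x^2+y^2\sigma^2}{N-1}+o(1).
\end{aligned}$$

Also $\|\hat w_A\|^2=f/(1+\lambda)^2+o(1)$, and this error is $o(f)$ when $k=p^{o(1)}$.

Fix $\delta'>\delta$, and choose $\eta$ with $(1-\eta)\delta'>\delta$. There are at most $2^k(ep/\ell)^\ell\le e^{\ell\Lambda+2k}$ pairs $(A,T)$ of size $\ell$. Use the value $E$ that solves (2) with right side $\delta'\max\{f,\Lambda^{-1/2}\}$. The failure probabilities in Lemma 7 then sum to $o(1)$ over all pairs and all $\ell$. Thus, uniformly in $w$,

$$2\Delta_i(w)/m\ge G(f)-C(\delta'-\delta)-o(1).$$

Since $\phi(D)=F(\hat w)+\sum_i\min_w\Delta_i(w)$, letting $\delta'\downarrow\delta$ proves the first claim.

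If $k=p^{o(1)}$, there are at most $(kp)^\ell=e^{(1+o(1))\ell\Lambda}$ pairs, so we may use the right side $\delta'f$ for every $\ell\ge1$. Then $E=O(f)$, and (7) gives

$$2\Delta_i(w)/m\ge G(f)-\big(C(\delta'-\delta)+o(1)\big)f\ge cf$$

for $\delta'$ close to $\delta$. On the other hand, $\|h\|_\infty=O(\sqrt{m\log p})=O(m/\sqrt k)$ w.h.p. By (6) and (F2),

$$2\Delta_i(w)/m\ge c\|w-\hat w\|^2-C\sqrt f\,\|w-\hat w\|\ge\tfrac c2\|w-\hat w\|^2-C'f .$$

A convex combination of the last two bounds gives (4). ∎

## IV. Random Local Solutions with a Common Mean

In this section we prove Proposition 3. We first select a pool of spurious features that look useful to every agent. Each agent then chooses from the pool according to its own data. The crucial point is that it can do so while using all members of the pool almost equally often.

We use the transportation inequality [20, Ch. 4]: if $\log\mathbb E_Qe^{u(\Psi-\mathbb E_Q\Psi)}\le u^2v/2$ for all real $u$, then

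$$|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le\sqrt{2v\,\mathrm{KL}(P\|Q)}. \tag{8}$$

The hypothesis holds for $\sqrt v$-Lipschitz functions of a standard Gaussian vector [20, Ch. 5]. It also holds, with $v=\ell$, for a sum of $\ell$ draws without replacement from numbers in $[-1,1]$ [19].

From now on, $Q$ denotes the standard Gaussian law in any dimension. For $\vartheta\in\mathbb R^d$ and $q\in(0,1]$, let $P(\vartheta,q)$ be the Gaussian law of vectors $z_1,\dots,z_\ell\in\mathbb R^d$ with means $\vartheta/\sqrt\ell$ and covariance $(I-\frac{1-q}\ell\mathbf 1\mathbf 1^T)\otimes I_d$. Under this law, $\ell^{-1/2}\sum_rz_r\sim\mathcal N(\vartheta,qI)$, and the orthogonal contrasts are independent standard Gaussians. Its divergence from $Q$ is

$$H(\vartheta,q)=\tfrac12\|\vartheta\|^2+\tfrac d2(q-1-\log q).$$

**Lemma 8 (soft covering).** *Draw $(z_r)\sim P(\vartheta,q)$. Form an $\ell\times B$ array by placing each $z_r$ at an independent uniform position in row $r$, and filling the other positions with independent standard Gaussian vectors. The divergence of the array from $Q$ is at most $H(\vartheta,q)$. If $H(\vartheta,q)\le(1-2\eta)\ell\log B$ with $\eta\in(0,1/2)$, it is at most $\ell B^{-\eta^2}/\eta$.*

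*Proof.* The first bound follows from convexity of the divergence. For the second, let $U\subset[\ell]$ have size $\omega\ell$. Then $z_U$ has law $P(\sqrt\omega\vartheta,v)$ with $v=1-\omega(1-q)$. Let $\rho_U$ be its density relative to $Q$, with $\rho_\emptyset=1$. A Gaussian integral gives

$$\begin{aligned}
\frac1\eta\log\mathbb E\rho_U(z_U)^\eta&=\frac{(1+\eta)\omega\|\vartheta\|^2}{2(1+\eta(1-v))}-\frac d2\Big[\log v+\frac{\log(1+\eta(1-v))}\eta\Big]\\
&\le(1+\eta)H(\sqrt\omega\vartheta,v)\le(1+\eta)\omega H(\vartheta,q)\le(1-\eta)|U|\log B .
\end{aligned}$$

The first inequality uses $\log(1+u)\ge u-u^2/2$ and $(1-v)^2/2\le v-1-\log v$. The second uses convexity of $v-1-\log v$.

The density $\rho$ of the array is the average of $\rho_{[\ell]}$ over all $B^\ell$ choices of one position per row. Condition on the planted positions and vectors. A choice that agrees with the planted one exactly on $U$ has conditional expectation $\rho_U(z_U)$, and there are at most $B^{\ell-|U|}$ such choices. Jensen's inequality and subadditivity of $u\mapsto u^\eta$ give

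$$\mathbb E\rho^\eta\le\sum_UB^{-\eta|U|}\,\mathbb E\rho_U(z_U)^\eta\le(1+B^{-\eta^2})^\ell .$$

Finally, $\mathbb E\log\rho\le\eta^{-1}\log\mathbb E\rho^\eta$. ∎

*Proof of Proposition 3.* By continuity, we may decrease $E$ slightly, keeping $q=1/(1+E)$, so that

$$\log(1+E)+\lambda E<f\delta. \tag{9}$$

**Step 1: candidates.** Let $\ell=\lfloor fk\rfloor$. For $A\subset S$ and $J\subset S^c$, both of size $\ell$, consider

$$w(A,J)=\frac\beta{\sqrt k}\mathbf 1_{S\setminus A}+\frac\kappa{\sqrt\ell}\mathbf 1_J .$$

Given $\beta$, define $a,\bar a,\kappa>0$ and $b\ge0$ by

$$a^2=(1-\beta(1-f))^2+\sigma^2,\qquad b^2=\beta^2f(1-f),$$

$$\bar a=\frac{aE}{N+E},\qquad\kappa^2=\frac{N\bar a^2+(1-q)^2b^2}{E(q+\lambda)} .$$

Direct substitution gives

$$(a-\bar a)^2+q^2b^2+(q+\lambda)\kappa^2+\lambda\beta^2(1-f)=\frac{a^2}{1+E/N}+(\lambda+qf)\beta^2(1-f). \tag{10}$$

The minimum of the right side over $\beta$ is $V(f)$. We fix a minimizer.

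Condition on $M^1,\dots,M^N$ satisfying (F1). By polar decomposition, $M^i$ is within $o(\sqrt m)$ of $\sqrt m\,O^i$ in operator norm, where $O^i$ has orthonormal columns. In $\mathbb R^S$, let $\xi_A=(\mathbf 1_A-\frac\ell k\mathbf 1_S)/\sqrt k$, which is orthogonal to $w^*_S$. Put

$$u^i=\frac1aO^i\big((1-\beta(1-f))w_S^*,\ \sigma\big),\qquad v^i_A=O^i(\beta\xi_A,\ 0).$$

Then $\|u^i\|=1$, $v^i_A\perp u^i$ and $\|v^i_A\|=b+o(1)$. Uniformly over the candidates,

$$Y^i-X^i_Sw_S=\sqrt m\,(au^i+v^i_A)+o(\sqrt m). \tag{11}$$

**Step 2: a common pool.** Let $\tau=\bar a\sqrt{m/\ell}/\kappa$, so that $\tau^2=\Theta(\Lambda)$. Call $j\notin S$ *eligible* if $\langle X^i_j,u^i\rangle\in[\tau,\tau+1]$ for every $i$. These events are independent over $j$, and each has probability $e^{-N\tau^2/2-o(\Lambda)}$.

Fix an agent $i$. Identify $(u^i)^\perp$ with $\mathbb R^d$, where $d=m-1$, and set $\vartheta_A=\sqrt m(1-q)v^i_A/\kappa$. The number $H=H(\vartheta_A,q)$ does not depend on $A$ or $i$. By the choice of $\kappa$ and by (9),

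$$\frac{N\ell\tau^2}2+H=\frac m2\big(\log(1+E)+\lambda E+o(1)\big)\le(1-c)\ell\Lambda .$$

Let $B$ be the expected number of eligible features divided by $2\ell$, rounded down. Then $\log B=\Lambda-N\tau^2/2+o(\Lambda)$. For some constant $\eta>0$, it follows that

$$\log B=\Theta(\Lambda),\qquad H\le(1-3\eta)\ell\log B .$$

W.h.p. at least $\ell B$ features are eligible. Condition on all the inner products that define eligibility, and arrange the first $\ell B$ eligible features in an $\ell\times B$ array. From now on, $J=(j_1,\dots,j_\ell)$ takes one feature from each row. Let $\bar w$ be the mean of $w(A,J)$ for uniform $A$ and $J$. It is the same for all agents.

Let $Z$ be the array of the components orthogonal to $u^i$ of the corresponding columns of $X^i$. Its conditional law is $Q$.

We introduce an auxiliary *planted* law $P$. Choose $A$ and $J$ independently and uniformly, draw the entries of $Z$ at $J$ from $P(\vartheta_A,q)$, and draw the other entries from $Q$. By (11), under $P$ the residual of $w(A,J)$ is

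$$\sqrt m\,\big((a-\bar a)u^i+qv^i_A\big)-\kappa\sqrt q\,g+o(\sqrt m),$$

where $g$ is standard Gaussian in $\mathbb R^d$ and independent of $A$. Hence (10) gives

$$\frac2m\,\mathbb E_PF_i(w(A,J))=V(f)+o(1). \tag{12}$$

Lemma 8, applied for each $A$, gives

$$I(A;Z)+\mathrm{KL}(P_Z\|Q)=\mathbb E\,\mathrm{KL}(P_{Z|A}\|Q)=o(k), \tag{13}$$

where $I$ denotes mutual information under $P$.

**Step 3: the posterior mean is close to $\bar w$.** We claim that $I(j_r;Z)\to0$. Take a set $U$ of $\lceil\ell/\Lambda^3\rceil$ rows, and put $\omega=|U|/\ell$ and $v=1-\omega(1-q)$. Since $k\gg\Lambda^2$, we have $\omega\Lambda^2\to0$. Let $z_U$ denote the planted vectors in these rows. Independence and symmetry of the positions, the chain rule and convexity give

$$\begin{aligned}
|U|\,I(j_r;Z)&\le I(J_U;Z)\le\mathbb E\,\mathrm{KL}(P_{Z|J_U}\|Q)\\
&\le\mathrm{KL}(P_{z_U}\|Q)+\mathbb E\,\mathrm{KL}(P_{Z_{U^c}|z_U,A}\|Q).
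\end{aligned} \tag{14}$$

Only the normalized sum $\bar z=|U|^{-1/2}\sum_{r\in U}z_r$ contributes to the first term. Write $\bar z=\sqrt\omega\,\vartheta_A+\sqrt v\,g'$, with $g'$ standard Gaussian and independent of $A$. If $A'$ is an independent copy of $A$, then $\langle\vartheta_A,\vartheta_{A'}\rangle$ is a constant multiple of $\frac mk(|A\cap A'|-\ell^2/k)$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and the bound for sampling without replacement give

$$\mathrm{KL}(P_{\bar z}\|\mathcal N(0,vI))\le\log\mathbb E\,e^{\omega\langle\vartheta_A,\vartheta_{A'}\rangle/v}\le C\omega^2m^2/k .$$

Since $\mathbb E\|\bar z\|^2\ge dv$, changing the reference law to $Q$ adds at most $\frac d2(v-1-\log v)=O(m\omega^2)$. The first term in (14) is therefore $O(|U|\,\omega\Lambda^2)=o(|U|)$.

For the second term, condition on $z_U$ and $A$. The remaining $\ell-|U|$ planted vectors have law $P(\vartheta',q/v)$, where

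$$\vartheta'=\sqrt{1-\omega}\,\vartheta_A-(1-q)\sqrt{\omega(1-\omega)/v}\;g' .$$

Here $q\le q/v\le1$ and $\|\vartheta'\|\le\|\vartheta_A\|+\sqrt\omega\|g'\|$. On the event $\|g'\|\le2\sqrt m$,

$$H(\vartheta',q/v)\le H+o(m)\le(1-2\eta)(\ell-|U|)\log B .$$

On this event, Lemma 8 bounds the divergence by $\ell e^{-c\Lambda}/\eta=o(|U|)$. The complementary event contributes $o(1)$, by the first bound of Lemma 8 and Gaussian tails. This proves the claim.

By Pinsker's inequality, the posterior law of each $j_r$ is at expected $L_1$ distance $o(1)$ from the uniform law. For $A$, apply (8) to its posterior and uniform laws and to the functions $\langle h,\mathbf 1_A\rangle$ with $h\in\{\pm1\}^S$. Together with (13), this gives

$$\mathbb E_P\big\|\mathbb E_P[\mathbf 1_A|Z]-\tfrac\ell k\mathbf 1_S\big\|_1\le\sqrt{2\ell\,I(A;Z)}=o(k).$$

Thus $\mathbb E_P[w(A,J)|Z]-\bar w$ has expected $L_1$ norm $o(\sqrt k)$. Its entries are $O(k^{-1/2})$, so

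$$\mathbb E_P\big\|\mathbb E_P[w(A,J)|Z]-\bar w\big\|_*=o(1). \tag{15}$$

**Step 4: return to the true law.** For a constant $K$, define

$$\Psi(Z)=\min_\mu\Big\{\Big(\frac2m\mathbb E_\mu F_i\Big)^{1/2}+K\|\mathbb E_\mu w-\bar w\|_*\Big\},$$

where $\mu$ ranges over distributions on the candidates. Taking $\mu$ to be the posterior, (12) and (15) give $\mathbb E_P\Psi\le\sqrt{V(f)}+o(1)$.

For each candidate, $\sqrt{2F_i}$ is $\kappa$-Lipschitz in $Z$, so $\Psi$ is $\kappa/\sqrt m$-Lipschitz. By (8) and (13), $\mathbb E_Q\Psi\le\sqrt{V(f)}+o(1)$. Gaussian concentration gives the same bound on $\Psi$ itself, w.h.p. under $Q$. For $K$ large in terms of $\epsilon$, a minimizer $\mu_i$ has both required properties. A union bound covers the $N$ agents.

Finally, since $\phi(0)\ge0$, it suffices to bound $\phi(D)$ when $\phi(D)\ge0$. For such $D$, Lemma 1(a) gives $\|D^i\|_{(k)}\le Cm$. Because $\sum_iD^i=0$,

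$$\phi(D)\le\sum_i\mathbb E_{\mu_i}F_i+\sum_i\langle D^i,\mathbb E_{\mu_i}w-\bar w\rangle\le\frac n2\big(V(f)+C\epsilon\big).$$

As $\epsilon$ is arbitrary, the proof is complete. ∎

## V. Conclusion and Future Research

The dual approach to distributed exact sparse regression is correct above a sharp sample threshold and fails below it. Measured in reciprocal sample size, it keeps exactly a fraction $1/N$ of the advantage of best subset selection over marginal screening, provided the ridge parameter is tuned. With a fixed ridge parameter and $s\to\infty$, each agent needs asymptotically as many samples as a single machine would need alone.

Our results assume isotropic Gaussian features, equal signal magnitudes, fixed $N$ and $k\gg\log^2p$, and they count each local integer program as one step. The gap formula holds up to $k=o(p)$, but exactness is proved only for $k=p^{o(1)}$. It remains open to find the exactness threshold for polynomial $k$, for unequal magnitudes, and for each individual $\lambda\notin\{0,\lambda^*\}$. The exponent of $p$ in the iteration count, which Theorem 6 places strictly between $0$ and $1$ when $\lambda\to0$ and $\delta_1<\delta<\delta_N$, is also unknown.
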